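\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\pmax}{\ensuremath{\oplus}}
\newcommand{\pmin}{\ensuremath{\ominus}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Affine equilibrium from a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgame solving lets an agent revise a blueprint strategy during play. Knowledge-limited subgame solving makes this feasible in imperfect-information games whose common-knowledge sets are too large to enumerate, at the price of the usual safety guarantee. Zhang and Sandholm showed that a weaker guarantee survives: if the blueprint is a Nash equilibrium strategy, then order-$1$ solving at every information set produces an {\em affine equilibrium}, that is, an affine combination of Nash equilibrium strategies. Their proof is an induction over nested gadget games. We give a direct and self-contained proof. The strategy played is the blueprint plus the sum of the changes made by the individual solves, and each change is a difference of two equilibrium strategies. The same argument bounds the loss of an approximate blueprint against equilibrium opponents, and recovers the other two safety theorems of Zhang and Sandholm.
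\end{abstract}

\section{Introduction}

{\em Subgame solving} improves a precomputed strategy, the {\em blueprint}, in the part of the game that is actually reached. In imperfect-information games, the classical methods are {\em safe}: they never make the agent more exploitable~\cite{Burch14,Moravcik16,Brown17}. However, they work with the whole common-knowledge closure of the current information set, which can be enormous.

Zhang and Sandholm~\cite{ZS21} introduced {\em knowledge-limited subgame solving} (KLSS) to avoid this cost. Its order-$1$ version, $1$-KLSS, revises the strategy only at and below the current information set. Later work developed a safe variant~\cite{Liu23}, and a variant that led to superhuman play in Fog of War chess~\cite{ZS25}. The original method is not safe, since solves at different information sets do not take each other into account. The main guarantee for it is that an equilibrium blueprint is turned into an affine combination of equilibria~\cite[Theorem~9]{ZS21}. Such a strategy loses nothing against any equilibrium opponent.

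To our knowledge, the only proof of this theorem is the original one. It applies the theorem inductively to the gadget game of each child information set, expands the resulting strategy in equilibria of that gadget, lifts those equilibria to the parent game, and merges the lifted combinations. The lifting lemma is referred to the proof of Burch et al.~\cite{Burch14}, whose theorem is stated for common-knowledge subgames.

We replace this recursion by one identity, which holds for every blueprint:
\[
\text{strategy played} \;=\; \text{blueprint} \;+ \sum_{\text{solves}} (\text{output} - \text{input}).
\]
If the blueprint is an equilibrium strategy, so is every input and every output, and the identity is the required affine combination. The proof takes place in the original game, and no intermediate affine combination has to be built or lifted. It uses two facts about a solve: it is local, and its margins are nonnegative.

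Two ideas are borrowed. That nonnegative margins protect a single solve is due to Burch et al.~\cite[Theorem~1]{Burch14}; we prove the version that we need in a few lines. Adding up deviations at sibling information sets appears in the inductive step of~\cite{ZS21}, where each deviation is the outcome of an entire recursion. Our contribution is to compare each solve with its own input instead, so that all depths can be summed at once.

\section{Notation and definitions}\label{se:notation}

We use the model of~\cite{ZS21}. A {\em game} $\Gamma$ is a finite zero-sum game tree with nature, played by a maximizer $\pmax$ and a minimizer $\pmin$. At every nonterminal node, each player receives an observation, whether or not she moves there. She remembers her {\em sequence}, the list of her observations and actions so far. An {\em infoset} is the set of nodes at which a player holds a given sequence, and we identify it with that sequence. Thus all nodes of an infoset have the same depth, and their ancestors at any one depth again share an infoset of that player. We write $\preceq$ for the ancestor or prefix relation, and $\overline S$ for the set of nodes in or below a set $S$.

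A {\em strategy} chooses a distribution over actions at each infoset where its player moves. We represent it by its sequence-form vector~\cite{Koller94}: $x(s)$ is the product of the probabilities of the player's actions in the sequence $s$. For a node $h$, let $x(h)$, $y(h)$, and $p(h)$ be the products of the probabilities of $\pmax$, $\pmin$, and nature on the path to $h$. With $z$ ranging over terminal nodes and $u(z)$ the payoff to $\pmax$, put
\[
u(x,y)=\sum_z u(z)p(z)x(z)y(z), \qquad u^*(x)=\min_y u(x,y), \qquad v=\max_x u^*(x).
\]
The {\em exploitability} of $x$ is $v-u^*(x)$. The {\em Nash equilibrium} (NE) {\em strategies} of $\pmax$ are those of exploitability zero.

\begin{definition}[\cite{ZS21}]
An {\em affine equilibrium strategy} is one of the form $\sum_i \alpha_i x_i$, where the $x_i$ are NE strategies and the $\alpha_i$ are real numbers with sum $1$.
\end{definition}

For a $\pmin$-infoset $J$, let $y(z|J)$ be the product of $\pmin$'s probabilities on the path from $J$ to $z$, and put
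\[
u_J(x,y)=\sum_{z\in\overline J} u(z)p(z)x(z)y(z|J), \qquad V_J(x)=\min_y u_J(x,y).
\]
The terminal nodes below $J$ contribute $y(J)u_J(x,y)$ to $u(x,y)$. Up to a normalizing factor, $V_J(x)$ is the counterfactual best-response value at $J$.

\section{Knowledge-limited subgame solving}\label{se:klss}

In this section we recall the algorithm of~\cite{ZS21}. Suppose that $\pmax$ holds a strategy $x$ and reaches an infoset $I$. A {\em solve} freezes her play outside $\overline S$, where $S$ is a union of $\pmax$-infosets at the depth of $I$. In $1$-KLSS, $S=I$. In $k$-KLSS, for odd $k>1$, $S$ may be larger.

Let $\mc J$ be the set of $\pmin$-infosets that meet $S$. The {\em margin} of a candidate strategy $\tilde x$ at $J\in\mc J$ is $M_J=V_J(\tilde x)-V_J(x)$. The solver returns an optimal strategy of a {\em gadget game}. This amounts to maximizing $\min_J w_JM_J$ in {\em maxmargin} solving~\cite{Moravcik16}, and $\sum_J w_J\min\{0,M_J\}$ in {\em resolving}~\cite{Burch14}, for certain weights $w_J>0$.\footnote{If $p(h)x(h)=0$ for all $h\in J\cap S$, then $J$ may be left out of the gadget. Its margin is zero for every candidate.} The candidate $x$ scores zero, while any candidate with a negative margin scores less. Hence, however ties are broken,
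\begin{equation}\label{eq:solve}
\tilde x \text{ plays as $x$ outside } \overline S, \qquad\text{and}\qquad V_J(\tilde x)\ge V_J(x) \text{ for all } J\in\mc J.
\end{equation}

Solves are {\em nested}: the next one starts from $\tilde x$ and is carried out inside the gadget. Below each $J$, the gadget keeps the contribution of every terminal node, scaled by a common positive factor. (Nodes outside $\overline S$ are pruned, but their contributions are stored in the payoff matrix.) Later margins therefore have the same signs in the gadget as in $\Gamma$. So every solve satisfies~\eqref{eq:solve} in $\Gamma$ itself, and we can forget the gadgets. The optional {\em reach} refinement~\cite{Brown17} is covered in Appendix~\ref{se:reach}.

Now fix a blueprint $x$, and let $\mc I$ be the set of $\pmax$-infosets at which $1$-KLSS is run. For $I\in\mc I$, let $x_I^-$ and $x_I^+$ be the input and output of the solve at $I$, viewed as strategies in $\Gamma$. The input $x_I^-$ is the output of the previous solve on the path to $I$, or $x$ if there is none. The {\em strategy played}, $x'$, acts at each infoset according to the most recent output, or according to $x$ if there is none.

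\section{Safety of knowledge-limited subgame solving}

\subsection{Affine equilibrium by telescoping}

We now prove the main theorem. The statement in~\cite{ZS21} is the case in which $\mc I$ contains every infoset of $\pmax$.

\begin{theorem}[{\cite[Theorem~9]{ZS21}}]\label{th:affine}
If the blueprint $x$ is an NE strategy, then the strategy $x'$ played by $1$-KLSS is an affine equilibrium strategy.
\end{theorem}

\begin{lemma}\label{le:one}
If $x$ and $\tilde x$ are any strategies satisfying~\eqref{eq:solve}, then $u^*(\tilde x)\ge u^*(x)$.
\end{lemma}

\begin{proof}
Fix $y$. Let $\hat y$ follow $y$ until it reaches some $J\in\mc J$, and from there play so as to attain $V_J(x)$. This is well defined because the sets $\overline J$ are disjoint. They also cover $\overline S$, so terminal nodes outside them contribute equally to $u(\tilde x,y)$ and $u(x,\hat y)$. Therefore
\begin{equation}\label{eq:switch}
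u(\tilde x,y)-u(x,\hat y)=\sum_{J\in\mc J} y(J)\bigl(u_J(\tilde x,y)-V_J(x)\bigr)\ge\sum_{J\in\mc J} y(J)\bigl(V_J(\tilde x)-V_J(x)\bigr).
\end{equation}
The right side is nonnegative, so $u(\tilde x,y)\ge u(x,\hat y)\ge u^*(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:affine}]
We claim that, for any blueprint,
\begin{equation}\label{eq:sum}
x'=x+\sum_{I\in\mc I}\bigl(x_I^+-x_I^-\bigr).
\end{equation}
Fix a sequence $s$ of $\pmax$. Only solves at prefixes of $s$ can change coordinate $s$. Each of these starts from the output of the one before, and the first starts from $x$. So at $s$ the right side telescopes to the last of their outputs, or to $x$ if there are none. That strategy agrees with $x'$ on every action in $s$, because no solve alters earlier moves. This proves~\eqref{eq:sum}.

The coefficients in~\eqref{eq:sum} add up to $1$. Every strategy on the right is obtained from $x$ by a chain of solves, so it is an NE strategy by Lemma~\ref{le:one}.
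\end{proof}

The assumption $k=1$ enters only through the fact that a solve at $I$ changes no coordinate outside $\overline I$. The proof applies to any solver with the property~\eqref{eq:solve}, even one that does not solve its gadget optimally.

\subsection{Approximate blueprints}

Zhang and Sandholm raise the question of an approximate version of Theorem~\ref{th:affine}. Since~\eqref{eq:sum} has explicit coefficients, it gives one for the guarantee against equilibrium opponents. The remaining results of this section are proved in Appendix~\ref{se:proofs}.

\begin{corollary}\label{co:approx}
Let $x$ have exploitability $\eps$, and let $\ell\ge1$ be the number of infosets in $\mc I$ that have no proper descendant in $\mc I$. Then $u(x',y^*)\ge v-\ell\eps$ for every NE strategy $y^*$ of $\pmin$.
\end{corollary}

\subsection{Safety against all strategies}

The other two guarantees of~\cite{ZS21} follow from the same two steps. In both, the solver is maxmargin or resolving.

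\begin{theorem}[{\cite[Theorem~4]{ZS21}}]\label{th:update}
If the output of each $k$-KLSS solve permanently replaces the blueprint, then the exploitability of the blueprint never increases.
\end{theorem}

\begin{theorem}[{\cite[Theorem~5]{ZS21}}]\label{th:allocate}
Suppose that $\mc I$ is closed under taking ancestors, and that no $\pmin$-infoset meets two members of $\mc I$. Then the strategy $x'$ played by $1$-KLSS is no more exploitable than the blueprint $x$.
\end{theorem}

\section{Example of how the sum works}

Splicing equilibria can produce an exploitable strategy~\cite{Sustr20}, and the following game shows how this appears in~\eqref{eq:sum}. Nature draws $n\in\{1,2\}$ uniformly and shows it only to $\pmax$, who secretly picks $a$ or $b$. Then $\pmin$ either stops, for payoff $0$, or continues, for payoff $1$ after $a$ and $-1$ after $b$. Let $q_n$ be the probability of $b$ given $n$. The worst-case payoff is $\min\{0,1-q_1-q_2\}$, so the NE strategies are those with $q_1+q_2\le1$.

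Take the blueprint $q=(0,0)$, and solve at the two infosets where $\pmax$ moves. Each solve may raise its own $q_n$ to $1$, since this gives margin zero, which is optimal. The strategy played is then
\[
(1,1)=(0,0)+\bigl[(1,0)-(0,0)\bigr]+\bigl[(0,1)-(0,0)\bigr].
\]
It has exploitability $1$, so negative coefficients cannot be avoided in Theorem~\ref{th:affine}. Still, it earns $v=0$ against the only NE strategy of $\pmin$, which is to stop.

\section{Conclusions and future research}

We proved the affine equilibrium theorem by writing the strategy played as the blueprint plus one difference of equilibria for each solve. Two questions remain.
\begin{enumerate}
\item For $1<k<\infty$, a solve also changes coordinates that will not be played, and~\eqref{eq:sum} can fail. What guarantee holds in that case? This was already asked in~\cite{ZS21}.
\item The choice among optimal solutions of a gadget affects performance~\cite{Kubicek26}. Can it be made so that the differences in~\eqref{eq:sum} tend to cancel rather than accumulate?
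\end{enumerate}

\appendix

\section{Proofs}\label{se:proofs}

\subsection{Corollary~\ref{co:approx}}

By Lemma~\ref{le:one}, the strategy $x$ and all the $x_I^+$ have exploitability at most $\eps$. So the affine function $\delta(\cdot)=v-u(\cdot,y^*)$ takes a value in $[0,\eps]$ at each of them. Collect terms in~\eqref{eq:sum}. Each of these strategies gets coefficient $1$ minus the number of solves that start from it. The coefficient is $1$ for the $\ell$ outputs from which no solve starts, and at most $0$ for the rest. Hence $\delta(x')\le\ell\eps$. \qed

\subsection{Theorem~\ref{th:update}}

Each pair of consecutive blueprints satisfies~\eqref{eq:solve}, so Lemma~\ref{le:one} applies. \qed

\subsection{Theorem~\ref{th:allocate}}

List $\mc I$ as $I_1,\dots,I_n$ in order of depth. Put $d_i=x_{I_i}^+-x_{I_i}^-$ and $x_t=x+d_1+\dots+d_t$. By~\eqref{eq:sum}, $x_t$ is the strategy played when only the first $t$ solves are made. In particular, $x_0=x$ and $x_n=x'$, and $x_t$ plays as $x_{t-1}$ outside $\overline{I_t}$. By Lemma~\ref{le:one}, it suffices to show that $V_J(x_t)\ge V_J(x_{t-1})$ whenever $J$ meets $I_t$.

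Let $z\in\overline J$ be terminal, and suppose that $d_i(z)\ne0$ for some $i<t$. Then $z$ descends from a node $h\in I_i$. Take a node of $J\cap I_t$, and let $h'$ be its ancestor at the depth of $h$ (possibly the node itself). Both $h$ and $h'$ are ancestors of nodes of $J$, so they share a $\pmin$-infoset. The $\pmax$-infoset of $h'$ belongs to $\mc I$ by the first hypothesis, so it equals $I_i$ by the second. Thus $I_i\prec I_t$.

It follows that, on the terminal nodes below $J$, $x_{t-1}$ agrees with $x+\sum_{I_i\prec I_t}d_i=x_{I_t}^-$, and so $x_t$ agrees with $x_{I_t}^+$. The required inequality is now~\eqref{eq:solve} for the solve at $I_t$. \qed

\section{Reach subgame solving}\label{se:reach}

Theorem~\ref{th:affine} and Corollary~\ref{co:approx} also hold for reach subgame solving~\cite{Brown17}. This variant adds a {\em gift} $g_J\ge0$ to each margin, so the inequality in~\eqref{eq:solve} becomes $V_J(\tilde x)\ge V_J(x)-g_J$. The identity~\eqref{eq:sum} is unaffected. We only need to check that no output is more exploitable than the blueprint.

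Gifts are lower bounds on the error that $\pmin$ makes on the way to $J$, in the sense that
\begin{equation}\label{eq:gift}
\sum_{J\in\mc J}y(J)g_J\le u(x,y)-u^*(x)\qquad\text{for all } y.
\end{equation}
Since $\hat y(J)=y(J)$, combining~\eqref{eq:switch} with~\eqref{eq:gift} at $\hat y$ gives
\[
u(\tilde x,y)\ge u(x,\hat y)-\sum_{J\in\mc J}\hat y(J)g_J\ge u^*(x).
\]
So Lemma~\ref{le:one} holds in whichever game the gifts are computed. In a nested solve, that game is the previous gadget, with its pruned nodes restored and the frozen moves of $\pmax$ treated as moves of nature. The lemma then says that an optimal solution of each gadget is also optimal in the previous one. Hence every output is optimal in the first gadget on its path, and the lemma in $\Gamma$ completes the check.

Finally, we verify~\eqref{eq:gift} for the gifts of~\cite{Brown17,ZS21}. For a $\pmin$-infoset $K$, put $m_K=\sum_{h\in K}p(h)x(h)$. If $\pmin$ moves at $K$, let $V_{Ka}(x)$ be the minimum of $u_K(x,y)$ over those $y$ that play $a$ at $K$. Put $r_{Ka}=(V_{Ka}(x)-V_K(x))/m_K\ge0$, with $r_{Ka}=0$ if $m_K=0$. In our units, those gifts satisfy $g_J\le m_J\sum_{Ka\preceq J}r_{Ka}$. Therefore
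\[
\sum_{J\in\mc J}y(J)g_J\le\sum_{K,a}r_{Ka}\sum_{J\in\mc J:\,J\succeq Ka}y(J)m_J\le\sum_{K,a}y(Ka)\bigl(V_{Ka}(x)-V_K(x)\bigr)=u(x,y)-u^*(x).
\]
For the second inequality, the inner sum is the probability of reaching a member of $\mc J$ through $Ka$, which is at most $y(Ka)m_K$. This remains true if the masses $m$ count only unpruned nodes. The equality is a standard regret decomposition (cf.~\cite{Zinkevich07}). To see it, switch $y$ to an action minimizing $V_{Ka}(x)$ at one infoset $K$ at a time, deepest first. The switch at $K$ lowers the payoff by $\sum_a y(Ka)(V_{Ka}(x)-V_K(x))$, and the final strategy is a best response to $x$.

\end{document}
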